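# THE COST OF CAPACITY MODELS IN MINIMAX LINEAR SMOOTHING

Claude

*Autonomous unpublished manuscript*

Poor solved the minimax linear smoothing problem for spectral classes generated by 2-alternating capacities. We determine how much is lost when this solution is applied to arbitrary convex, weakly compact classes of known power by enlarging them to capacity classes. For noncausal smoothing, the infimum of the errors so obtained is at most $1+4\pi/(3\sqrt3)=3.418\ldots$ times the true minimax error. This constant is sharp, and no other design that uses only the largest possible power in each set of frequencies has a better one. For discrete-time estimation with any finite lag, there is no such constant. With bounded power, a small minimax error $\varepsilon$ can grow to order $\sqrt\varepsilon$, and this order is exact, uniformly in the lag.

*Key words and phrases.* Minimax smoothing, Choquet capacities, fixed-lag estimation, sharp constants.

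## 1. Introduction

Let $Y=S+N$, where $S$ and $N$ are orthogonal, homogeneous, complex random fields whose spectral measures $m_S$ and $m_N$ are carried by a closed set $\Omega\subset\mathbb R^n$. We absorb the factor $(2\pi)^{-n}$ into the measures. Estimating $S$ by passing $Y$ through the transfer function $h$ gives the mean-square error

$$e(h;m_S,m_N)=\int|1-h|^2\,dm_S+\int|h|^2\,dm_N. \tag{1}$$

This is least for the Wiener smoother $dm_S/d(m_S+m_N)$.

By a *class* we mean a nonempty, convex, weakly compact set of finite Borel measures on $\Omega$ with a common positive total mass, called its power. A *model* is a product $\mathscr M=\mathscr M_S\times\mathscr M_N$ of two classes. We denote their powers by $P_S$ and $P_N$, and put $P=P_S+P_N$. With $h$ ranging over Borel functions, write

$$e(h;\mathscr M)=\sup_{(m_S,m_N)\in\mathscr M}e(h;m_S,m_N),\qquad R(\mathscr M)=\inf_h e(h;\mathscr M).$$

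A *2-alternating capacity* is a finite increasing function $v$ on the Borel sets that is continuous along increasing sequences and along decreasing sequences of closed sets, and that satisfies $v(\emptyset)=0$ and $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$. Huber and Strassen [5] studied the weakly compact classes

$$\mathscr M_v=\{m: m\le v,\ m(\Omega)=v(\Omega)\}.$$

Poor [9] proved that the model $\mathscr M_{v_S}\times\mathscr M_{v_N}$ has the minimax smoother $\pi_0/(1+\pi_0)$, where $\pi_0$ is the Huber–Strassen derivative $dv_S/dv_N$. Particular models had been treated earlier by Kassam and Lim [6].

Many classes, such as those given by moment constraints, need not have this form. For them the theory of Vastola and Poor [11] and Verdú and Poor [12] calls for a least favorable pair, to be found by maximizing over the model itself; see [7] for a recent instance of this approach. An alternative is to enlarge the model until Poor's theorem applies. Outer approximation by capacities has been studied by Bronevich and Augustin [2] and by Montes, Miranda and Vicig [8], who judge an approximation by comparing set functions. Here we judge it by the resulting estimation error, for which we know of no earlier bound.

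A *cover* of $\mathscr M$ is a model $\mathscr V=\mathscr M_{v_S}\times\mathscr M_{v_N}\supset\mathscr M$, where $v_S$ and $v_N$ are 2-alternating capacities. Let $R^*(\mathscr M)$ be the infimum of $R(\mathscr V)$ over all covers. The *envelopes* of $\mathscr M$ are

$$\bar m_S(A)=\sup_{m\in\mathscr M_S}m(A),\qquad \bar m_N(A)=\sup_{m\in\mathscr M_N}m(A).$$

Two capacities give a cover exactly when they dominate the envelopes and agree with them at $\Omega$. A designer who knows only the envelopes can therefore choose a nearly best cover, use Poor's smoother for it, and guarantee an error arbitrarily close to $R^*(\mathscr M)$.

In Section 2 we prove that every model satisfies

$$R^*(\mathscr M)\le\kappa R(\mathscr M),\qquad \kappa=1+\frac{4\pi}{3\sqrt3}, \tag{2}$$

and that no design based on the envelopes has a smaller constant. In Section 3 we treat discrete time with a finite lag, where the sharp bound has the order of the geometric mean of the power and the minimax error. In both lower bounds the envelopes are themselves 2-alternating capacities.

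## 2. The sharp constant for noncausal smoothing

Our capacities come from Markov's inequality. This way of producing them is familiar in possibility theory [3].

**LEMMA 2.1.** *Let $w\ge0$ be continuous on $\Omega$ with compact sublevel sets, and let $a,p>0$. Define $v=v[w,a,p]$ by $v(\emptyset)=0$ and*

$$v(A)=\sup_{\omega\in A}\min\{p,\ a/w(\omega)\}.$$

*Then $v$ is a 2-alternating capacity. A measure $m$ satisfies $m\le v$ if and only if $m(\Omega)\le p$ and $m(w\ge s)\le a/s$ for all $s>0$. In particular, $m\in\mathscr M_v$ whenever $m(\Omega)=p$ and $\int w\,dm\le a$.*

PROOF. Monotonicity and continuity from below are clear. The 2-alternating inequality follows from $v(A\cup B)=\max\{v(A),v(B)\}$. Suppose closed sets $F_j$ decrease to $F$ and $0<c<\lim v(F_j)$. The sets $F_j\cap\{w\le a/c\}$ are nonempty, compact and nested, so $v(F)\ge c$. Thus $v$ is a capacity.

The tail condition is necessary, as we see by taking $A=\{w\ge s\}$. It is sufficient because $A\subset\{w\ge\inf_Aw\}$. The last assertion follows from Markov's inequality. ∎

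The next proof passes from a moment bound to a tail bound and then back, as in the calibration of e-values and p-values [13]. Here one function must make the return for signal and noise at once.

**THEOREM 2.2.** *Every model satisfies* (2).

PROOF. On continuous functions $h:\Omega\to[0,1]$, the error (1) is convex and norm-continuous in $h$, and affine and weakly continuous on the compact convex set $\mathscr M$. By the minimax theorem [10], the infimum over these $h$ and the supremum over $\mathscr M$ commute. Each Wiener smoother is an $L^2(m_S+m_N)$ limit of such functions, so the common value is at most $R(\mathscr M)$.

Given $\eta>0$, we may therefore choose a continuous $h:\Omega\to[0,1]$ and numbers $a_S,a_N$ with

$$\sup_{\mathscr M_S}\int(1-h)^2dm<a_S,\qquad \sup_{\mathscr M_N}\int h^2dm<a_N,\qquad a_S+a_N\le R(\mathscr M)+\eta.$$

Let $\gamma(\omega)=\sum_j\min\{1,(|\omega|-r_j)^+\}$ with $r_j\uparrow\infty$. This function is continuous and has compact sublevel sets. Both classes are tight, so the $r_j$ can be chosen to make $\int\gamma\,dm$ uniformly as small as we please. By Lemma 2.1, the capacities

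$$v_S=v[(1-h)^2+\gamma,\,a_S,\,P_S],\qquad v_N=v[h^2+\gamma,\,a_N,\,P_N]$$

then give a cover $\mathscr V$. Every pair in $\mathscr V$ satisfies $m_S(1-h\ge t)\le a_S/t^2$ and $m_N(h\ge t)\le a_N/t^2$.

Put

$$D(t)=t^3+(1-t)^3,\qquad \varphi(t)=t^3/D(t).$$

The function $\varphi$ increases from 0 to 1 on $[0,1]$. Integration by parts and the symmetry of $D$ give

$$\int\varphi(h)^2dm_N\le a_N\int_0^1\frac{(\varphi^2)'(t)}{t^2}\,dt
=a_N\Big(1+2\int_0^1\frac{t^3\,dt}{D(t)^2}\Big)=a_N\Big(1+\int_0^1\frac{dt}{D(t)}\Big).$$

Since $D(t)=3(t-\frac12)^2+\frac14$, the last integral is $4\pi/(3\sqrt3)$, and the bound is $\kappa a_N$. Since $1-\varphi(t)=\varphi(1-t)$, we likewise have $\int(1-\varphi(h))^2dm_S\le\kappa a_S$. Hence $R(\mathscr V)\le\kappa(R(\mathscr M)+\eta)$. ∎

For the converse we construct several models that have the same envelopes but require different smoothers.

**THEOREM 2.3.** *For each $\eta>0$ there are a compact $\Omega\subset\mathbb R$, 2-alternating capacities $v_S,v_N$, and models $\mathscr M^1,\dots,\mathscr M^k$, all with envelopes exactly $v_S,v_N$, such that*

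$$R(\mathscr M^l)\le2+\eta\quad\text{for every }l,\qquad \max_l e(h;\mathscr M^l)\ge2\kappa-\eta\quad\text{for every }h.$$

*In particular, $R^*(\mathscr M^l)\ge2\kappa-\eta$, and the constant in* (2) *cannot be lowered.*

PROOF. Let $0<\tau<\frac12$ and $p=2\tau^{-2}$. Let $\alpha_N$ be the measure on $[0,1]$ with density $2t^{-3}$ on $(\tau,1)$, an atom of mass 1 at 1, and an atom of mass $\tau^{-2}$ at 0. Its total mass is $p$, and

$$\alpha_N([t,1])\le\min\{p,t^{-2}\}. \tag{3}$$

Let $\alpha_S$ be its image under $t\mapsto1-t$. The Wiener error of this pair is

$$J=\frac2{1+\tau^2}+2\int_\tau^{1-\tau}\frac{dt}{D(t)}.$$

This tends to $2\kappa$ as $\tau\to0$. Fix $\tau$ so that $J>2\kappa-\eta$, and then fix an integer $k\ge2p/\eta$.

Take $\Omega=[0,1]\times\{1,\dots,k\}^2$, placed in $\mathbb R$ as $k^2$ disjoint intervals. We say that $(t,i,j)$ lies in row $i$ and column $j$. Let $\mathscr M_N^0$ consist of the measures satisfying

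$$m(C_j)=p/k,\qquad \int_{C_j}t^2\,dm\le1/k$$

on every column $C_j$. Its envelope is

$$v_N(A)=\frac1k\sum_{j=1}^k\ \sup_{A\cap C_j}\min\{p,t^{-2}\},$$

where an empty supremum is 0. Indeed, Markov's inequality gives the upper bound. For the lower bound, put mass $k^{-1}\min\{p,t^{-2}\}$ at a chosen point of each column and the rest of that column's mass at $t=0$. By Lemma 2.1, applied to each column, $v_N$ is a 2-alternating capacity. Define $\mathscr M_S^0$ and $v_S$ in the same way, with rows in place of columns and $1-t$ in place of $t$.

Let $\nu$ be the uniform probability on $\{1,\dots,k\}$, and put

$$m_N^l=\alpha_N\otimes\delta_l\otimes\nu,\qquad m_S^l=\alpha_S\otimes\nu\otimes\delta_l.$$

Thus $m_N^l$ is carried by row $l$ and $m_S^l$ by column $l$. Applying (3) in each column gives $m_N^l\le v_N$, and similarly $m_S^l\le v_S$. Hence the model

$$\mathscr M^l=\operatorname{conv}(\mathscr M_S^0\cup\{m_S^l\})\times\operatorname{conv}(\mathscr M_N^0\cup\{m_N^l\})$$

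has envelopes $v_S,v_N$.

Let $h_l$ equal 0 on row $l$, 1 on the rest of column $l$, and $t$ elsewhere. Off column $l$ we have $h_l\le t$. The noise term in (1) is therefore at most $1+p/k$ on $\mathscr M_N^0$, and it vanishes at $m_N^l$. Off row $l$ we have $1-h_l\le1-t$. The signal term is therefore at most $1+p/k$ on $\mathscr M_S^0$, and it equals $p/k$ at $m_S^l$. Thus $R(\mathscr M^l)\le2+\eta$.

On the other hand, every $h$ satisfies

$$\frac1k\sum_l e(h;m_S^l,m_N^l)=e(h;\ \alpha_S\otimes\nu\otimes\nu,\ \alpha_N\otimes\nu\otimes\nu)\ge J. \tag{4}$$

This proves the second inequality. The assertion about $R^*$ follows because a cover of one $\mathscr M^l$ covers all of them. ∎

## 3. The square-root law for a finite lag

Now let time be discrete, and identify $\Omega$ with the unit circle $\mathbb T$, with normalized Lebesgue measure $\lambda$. An estimate $\sum_{j\ge-L}c_jY_{-j}$ of $S_0$ has lag $L\ge0$ and transfer function $\sum_{j\ge-L}c_jz^j$. Let $\mathscr H_L$ be the uniform closure of the finite sums of this form. Thus $\mathscr H_0$ is the disc algebra and $\mathscr H_L=z^{-L}\mathscr H_0$.

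Define $R_L$ and $R_L^*$ as before, with $h$ restricted to $\mathscr H_L$. By the minimax theorem, $R_L(\mathscr M)$ is the largest optimal lag-$L$ error of a pair in $\mathscr M$. Nothing is lost, therefore, by using only continuous transfer functions.

The proof of Theorem 2.2 does not carry over, since reshaping the values of $h$ by a bounded function destroys analyticity. The following lemma is the substitute. Its proof uses duality and subharmonicity in the spirit of the proofs of the corona theorem by Wolff (see [4]) and by Berndtsson and Ransford [1]. The letter $C$ denotes absolute constants.

**LEMMA 3.1.** *Let $h\in\mathscr H_L$ be a trigonometric polynomial, let $0<\delta\le\frac14$ and $\eta>0$, and put $\psi(t)=t^{1/2-\delta}+t^{1-\delta}$. There is $g\in\mathscr H_L$ such that, on $\mathbb T$,*

$$|g|\le C\psi(|h|)+\eta,\qquad |1-g|\le C\psi(|1-h|)+\eta.$$

PROOF. We first find a function with the required bounds and then approximate it from $\mathscr H_L$.

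For $w\in\mathbb C$ put $\rho(w)=|w(1-w)|^{1/2}$. Let $\sigma(w)$ be the branch of $\sqrt{w(w-1)}$ on $\mathbb C\setminus[0,1]$ that is asymptotic to $w$ at infinity. Then $w-\sigma(w)$ is bounded and $\sigma(1-w)=-\sigma(w)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, and set

$$\chi(w)=w-\sigma(w)\,\zeta(\delta\log\rho(w)),\qquad W=\rho^{1-\delta}+\rho^{1-2\delta}.$$

Here $\chi(w)=w$ wherever $\rho\le1$. This includes a neighborhood of $[0,1]$, so $\chi$ is smooth on $\mathbb C$. We claim that

$$|\chi(w)|+W(w)\le C\psi(|w|),\qquad |1-\chi(w)|+W(w)\le C\psi(|1-w|). \tag{5}$$

Since $\rho\le\sqrt2\max\{|w|^{1/2},|w|\}$, we have $W\le3\psi(|w|)$. If $\rho\le1$, then $|w|\le2$ and $|\chi|=|w|\le\psi(|w|)$. If $\rho>1$, then $|w|>\frac12$, so $\psi(|w|)\ge1$. In this case write $\chi=(w-\sigma)+\sigma(1-\zeta)$. The first term is bounded. The second vanishes unless $\rho^\delta\le3$, so its modulus is at most $3W$. This proves the first half of (5). The second half follows from $\chi(1-w)=1-\chi(w)$ and $W(1-w)=W(w)$.

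If $h$ is constant, take $g=\chi(h)$. Otherwise we show that, for an absolute constant $C_1$,

$$\Big|\int K\chi(h)\,d\lambda\Big|\le C_1\int|K|\,W(h)\,d\lambda \tag{6}$$

for every nonzero polynomial $K$ divisible by $z^{L+1}$. Consider

$$\Phi=C_1|K|W(h)-\operatorname{Re}\big(K\chi(h)\big).$$

Both $K$ and $Kh$ vanish at 0. By (5), $\Phi$ therefore extends continuously to $\mathbb C$ with $\Phi(0)=0$.

Exclude the finite set consisting of 0 and the zeros of $Kh(1-h)$. Near any remaining point choose a holomorphic $F$ with $F^2=K^2h(h-1)$, taking $F=K\sigma(h)$ if $h\notin[0,1]$ at that point. The function $y=\delta\log\rho(h)$ is harmonic, and

$$\Phi=C_1|F|(e^{-y}+e^{-2y})-\operatorname{Re}(Kh)+\operatorname{Re}\big(F\zeta(y)\big).$$

With $X=F'/(2F)$ and $Z=\partial y$, direct differentiation gives

$$\partial\bar\partial\big(|F|e^{-jy}\big)=|F|e^{-jy}|X-jZ|^2,\qquad
\partial\bar\partial\big(F\zeta(y)\big)=F\big(2X\bar Z\,\zeta'(y)+|Z|^2\zeta''(y)\big).$$

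Put $Q=|X-Z|^2+|X-2Z|^2$, so that $|Z|^2\le2Q$ and $|X|^2\le5Q$. The second expression above vanishes unless $0<y<1$, and its modulus is at most $|F|Q(7\|\zeta'\|_\infty+2\|\zeta''\|_\infty)$. The choice $C_1=e^2(7\|\zeta'\|_\infty+2\|\zeta''\|_\infty)$ thus makes $\partial\bar\partial\Phi\ge0$.

A continuous function that is subharmonic off a finite set is subharmonic. Hence $\int\Phi\,d\lambda\ge\Phi(0)=0$. Multiplying $K$ by unimodular constants gives (6). By density, (6) holds for all $K\in z^{L+1}H^1$, where $H^1$ is the Hardy space.

Give $C(\mathbb T)$ the norm $\max|f|/(C_1W(h)+\eta/2)$. By the F. and M. Riesz theorem [4], the measures annihilating $\mathscr H_L$ are the measures $K\,d\lambda$ with $K\in z^{L+1}H^1$. By (6) and the Hahn–Banach theorem, $\chi(h)$ is at distance at most 1 from $\mathscr H_L$. So some $g\in\mathscr H_L$ satisfies $|g-\chi(h)|\le2C_1W(h)+\eta$, and (5) completes the proof. ∎

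**THEOREM 3.2.** *For every model on $\mathbb T$ and every integer $L\ge0$,*

$$R_L^*(\mathscr M)\le C\sqrt{P\,R_L(\mathscr M)},$$

*where $C$ is an absolute constant.*

PROOF. The choice $h=\frac12$ shows that $R_L(\mathscr M)\le P/4$. Let $R_L(\mathscr M)<\varepsilon\le P$, and choose a trigonometric polynomial $h\in\mathscr H_L$ with $e(h;\mathscr M)\le\varepsilon$. The capacities $v[|1-h|^2,\varepsilon,P_S]$ and $v[|h|^2,\varepsilon,P_N]$ give a cover $\mathscr V$.

Put $t_0=\sqrt{\varepsilon/P}$. For a noise measure of $\mathscr V$ and $0<x<2$,

$$\int|h|^x\,dm_N\le\int_0^\infty\min\{P,\varepsilon t^{-2}\}\,xt^{x-1}dt=\frac{2Pt_0^x}{2-x}.$$

Take $\delta=t_0/4$, and use $x=1-2\delta$ and $x=2-2\delta$. Since $t_0^{-t_0/2}<2$, we obtain

$$\int\psi(|h|)^2dm_N\le12Pt_0^{1-2\delta}\le24\sqrt{P\varepsilon}.$$

The same bound holds for $\int\psi(|1-h|)^2dm_S$. Lemma 3.1, with $\eta\to0$, gives $R_L(\mathscr V)\le C\sqrt{P\varepsilon}$. Now let $\varepsilon\downarrow R_L(\mathscr M)$. ∎

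The square root cannot be improved. In the example it arises from the function $u$ of the next lemma, which has modulus $\sqrt r$ at the origin although one of $u$ and $zb-u$ is of order $r$ at almost every boundary point.

**LEMMA 3.3.** *For $0<r<\frac14$ there are holomorphic functions $u,b$ on the unit disc such that $b$ has no zeros, $|b|\le1$, $|b|=1$ almost everywhere on $\mathbb T$, and*

$$u\,(zb-u)=r.$$

*They satisfy $|u(0)|=\sqrt r$ and $\max\{|u|,|zb-u|\}\le2$. Almost everywhere on $\mathbb T$, $\min\{|u|,|zb-u|\}\le2r$.*

PROOF. The set $\Lambda=\{w:|w(1-w)|>r\}$ is connected, since by the maximum principle it has no bounded component. The circle $|w|=3$ generates an infinite cyclic subgroup of its fundamental group. Let $f:\widetilde\Lambda\to\Lambda$ be the covering associated with this subgroup.

The region $|w|>2$ lifts homeomorphically to $\widetilde\Lambda$. Adjoining the point at infinity to this lift kills the generator and gives a simply connected Riemann surface. This surface carries the bounded nonconstant holomorphic function $r/(f(1-f))$, so by uniformization it is the unit disc. Place the added point at 0.

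The only pole of $f$ is then a simple pole at 0. By Schwarz's lemma,

$$\frac r{f(1-f)}=z^2b^2$$

with $b$ zero-free and $|b|\le1$. Put $u=zbf$. This function is holomorphic and satisfies the required identity.

The function $b$ has nonzero radial limits almost everywhere. Suppose one of these has modulus less than 1. Along that radius $f(1-f)$ has a finite limit of modulus greater than $r$. The cluster set of $f$ is connected and has at most two points, so $f$ converges to a point of $\Lambda$. The end of the radius then lies in one sheet over an evenly covered neighborhood of this point. It therefore converges inside $\widetilde\Lambda$, which is impossible. Hence $|b|=1$ almost everywhere on $\mathbb T$.

Finally, $u(0)^2=-r$. The smaller of $|u|$ and $|zb-u|$ is at most $\sqrt r$, so the larger is at most 2. Where $|zb|=1$, the larger is at least $\frac12$, so the smaller is at most $2r$. ∎

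**THEOREM 3.4.** *Let $L\ge0$ be an integer and let $0<\varepsilon\le10^{-5}$. There are 2-alternating capacities $v_S,v_N$ on $\mathbb T$, each of total mass at most 1, with the following property. For every $g\in\mathscr H_L$ there is a model $\mathscr M$, with envelopes exactly $v_S,v_N$, such that*

$$R_L(\mathscr M)\le R_0(\mathscr M)\le\varepsilon,\qquad e(g;\mathscr M)\ge\sqrt\varepsilon/128.$$

*In particular, all these models satisfy $R_L^*(\mathscr M)\ge\sqrt\varepsilon/128$.*

PROOF. Put $r=\sqrt\varepsilon/8<10^{-3}$, and take $u,b$ from Lemma 3.3. For $0<s<1$ put

$$u_s(z)=u(sz),\qquad \beta(z)=sz\,b(sz),\qquad \mu=\min\{|u_s|,|\beta-u_s|\}.$$

By bounded convergence we can fix $s$ so that $\int\mu^2d\lambda\le5r^2$. These functions are continuous on the closed disc, and $c|z|\le|\beta(z)|\le|z|$ there for some $c>0$.

*Step 1: a causal filter and a pair of spectra.* On $\mathbb T$ let $\ell(z)=\max\{0,\operatorname{Re}z^{L+1}\}$. The sets $I=\{\ell=0\}$ and $G=\{\ell>0\}$ each have measure $\frac12$. The Fourier series of $\ell$ converges absolutely, so $\ell=\operatorname{Re}\Psi$ for some $\Psi\in\mathscr H_0$. Let $\Theta=\exp(-\Psi)$. For a large integer $d$ define

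$$B=\beta\circ\Theta^d,\qquad U=u_s\circ\Theta^d,\qquad h=U/B,$$

where $\Theta^d$ is the $d$th power of $\Theta$. Since $B$ has no zeros on the closed disc, $h\in\mathscr H_0$. Put

$$E=\{z\in\mathbb T:|1-h|\le|h|\},\qquad dq_S=1_E|B|^2d\lambda,\qquad dq_N=1_{E^c}|B|^2d\lambda.$$

Both measures have mass at most 1, and $|B1_E-U|=\mu(\Theta^d)$.

For $j\ge1$, both $\int_{\mathbb T}\Theta^{jd}d\lambda=\Theta(0)^{jd}$ and $\int_G\Theta^{jd}d\lambda$ tend to 0 as $d\to\infty$. Hence so does $\int_I\Theta^{jd}d\lambda$. Since $|\Theta|=1$ on $I$, uniform approximation of $\mu^2$ by trigonometric polynomials gives $\int_I\mu(\Theta^d)^2d\lambda\to\frac12\int\mu^2d\lambda$. Thus, for large $d$,

$$\int_I|B1_E-U|^2d\lambda\le3r^2. \tag{7}$$

*Step 2: tail bounds.* We claim that, for large $d$ and all $t>0$,

$$t^2q_S(|1-h|\ge t)\le4r^2,\qquad t^2q_N(|h|\ge t)\le4r^2. \tag{8}$$

By (7) and Markov's inequality, $I$ contributes at most $3r^2$ to either expression. On $G$, either event implies $t|B|\le2$, so the contribution is at most

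$$\int_{G\cap\{t|B|\le2\}}t^2|B|^2d\lambda\le\frac{r^2}2+4\lambda\big(G\cap\{r<t|B|\le2\}\big).$$

We have $c\exp(-d\ell)\le|B|\le\exp(-d\ell)$. On the last set, therefore, $\ell$ lies in an interval of length $d^{-1}\log(2/(cr))$. The distribution of $\ell$ on $G$ has no atoms, so the measure of this set tends to 0 uniformly in $t$. This proves (8).

*Step 3: every lag-$L$ estimate has a large error at $(q_S,q_N)$.* If $g\in\mathscr H_L$, then $z^{L+1}(U-Bg)$ has mean zero. Consequently

$$e(g;q_S,q_N)^{1/2}=\|B1_E-Bg\|_{L^2(\lambda)}\ge\Big|\int z^{L+1}(B1_E-U)\,d\lambda\Big|.$$

By (7), the integral over $I$ has modulus at most $\sqrt{3/2}\,r$. On $G$ we have $B\to0$ and $U\to u(0)$ boundedly as $d\to\infty$. The integral over $G$ thus tends to

$$-u(0)\int_Gz^{L+1}d\lambda=-u(0)/\pi.$$

For large $d$, independent of $g$, it follows that

$$e(g;q_S,q_N)\ge(\sqrt r/\pi-2r)^2>r/16. \tag{9}$$

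Fix $d$ so that (8) and (9) hold, and set

$$v_S=v[|1-h|^2,4r^2,1],\qquad v_N=v[|h|^2,4r^2,1].$$

*Step 4: the models.* Let $z_N$ minimize $|h|$ on $\mathbb T$. Then $v_N(A)=v_N(\mathbb T)$ whenever $z_N\in A$. Any measure $m\le v_N$ can therefore be completed to a member $m^+$ of $\mathscr M_{v_N}$ by adding an atom at $z_N$. The added atom contributes at most $4r^2$ to $\int|h|^2dm^+$. The class

$$\mathscr M_N^0=\Big\{m\in\mathscr M_{v_N}:\int|h|^2dm\le8r^2\Big\}$$

contains the completion of $v_N(\{z\})\delta_z$ for each $z$, so its envelope is $v_N$. Define $\mathscr M_S^0$ and the completion of signal measures in the same way, with $1-h$ in place of $h$.

Now let $g\in\mathscr H_L$ be given. The measure $q_S$ is carried by the compact set $E$. By inner regularity we can restrict $q_N$ to a compact subset of $E^c$ while keeping the error of $g$ above $r/16$. Partition these two compact sets into finitely many Borel pieces of small diameter. Move the mass of each piece to a point of its closure at which $|1-h|$ (for the signal) or $|h|$ (for the noise) is least.

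This preserves (8). Since $g$ is uniformly continuous, a fine enough partition gives finitely supported measures $\tilde q_S\le v_S$ on $E$ and $\tilde q_N\le v_N$ on $E^c$ with $e(g;\tilde q_S,\tilde q_N)>r/16$. The model

$$\mathscr M=\operatorname{conv}(\mathscr M_S^0\cup\{\tilde q_S^+\})\times\operatorname{conv}(\mathscr M_N^0\cup\{\tilde q_N^+\})$$

has envelopes $v_S,v_N$, and $e(g;\mathscr M)>r/16=\sqrt\varepsilon/128$.

It remains to bound $R_0(\mathscr M)$. Let $z_j$ run over the distinct atoms of $\tilde q_S+\tilde q_N$, and put

$$h_n(z)=h(z)+\sum_j\big(1_E(z_j)-h(z_j)\big)\Big(\frac{1+\bar z_jz}2\Big)^n.$$

Then $h_n\in\mathscr H_0$ and $h_n(z_j)\to1_E(z_j)$, so $e(h_n;\tilde q_S,\tilde q_N)\to0$.

Let $\Delta=\min\{|h|,|1-h|\}$. The $j$th term of the sum is bounded by $\Delta(z_j)$ and tends to 0 uniformly outside each neighborhood of $z_j$. Since $\Delta$ is continuous, $|h_n-h|\le\Delta+o(1)$ uniformly on $\mathbb T$. Hence

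$$|h_n|\le2|h|+o(1),\qquad |1-h_n|\le2|1-h|+o(1).$$

The noise term of the error is thus at most $32r^2+o(1)$ on $\mathscr M_N^0$ and at most $16r^2+o(1)$ at $\tilde q_N^+$. The signal term obeys the same bounds. Therefore $R_0(\mathscr M)\le64r^2=\varepsilon$.

The assertion about $R_L^*$ follows because a cover of one of these models covers all of them. ∎

## 4. Discussion

Theorems 2.2 and 2.3 show that Poor's smoother, applied to a nearly best cover, solves every noncausal model with positive minimax error to within $5.34$ dB. The constant $\kappa$ measures information that is missing from the envelopes, so it cannot be reduced by extending the Huber–Strassen theory to a wider family of set functions.

Nor can it be reduced by nonlinear estimation, if the fields are constrained only through their spectra. In the notation of Theorem 2.3, let $S$ vanish with probability $1-q$ and otherwise equal the tone $\sqrt{p/q}\,\exp\{i(\xi x+\theta)\}$, where $\xi$ has law $m_S^l/p$ and $\theta$ is an independent uniform phase. Construct $N$ independently from $m_N^l$ in the same way. These fields have spectral measures $m_S^l$ and $m_N^l$. When exactly one tone is present, any estimate of $S_0$ has the form $h_\theta(\xi)Y_0$. Applying (4) for each $\theta$ shows that its error, averaged over $l$, is at least $(1-q)J$. Here $q$ may be arbitrarily small.

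For a finite lag, Theorems 3.2 and 3.4 give

$$\frac{\sqrt\varepsilon}{128}\le\sup\{R_L^*(\mathscr M):P\le2,\ R_L(\mathscr M)\le\varepsilon\}\le C\sqrt\varepsilon$$

for all $L\ge0$ and $0<\varepsilon\le10^{-5}$. Thus, up to an additive constant, passing to capacities can halve the ratio of power to minimax error when that ratio is measured in decibels, and it can do no worse. The examples depend on $L$ but the constants do not, so no fixed delay restores a bound of the form (2).

We have not determined the best constant in Theorem 3.2, nor considered how to compute a nearly best cover efficiently from the envelopes.
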